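\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\ReLU}{\mathtt{ReLU}}
\newcommand{\Id}{\mathtt{Id}}
\newcommand{\aff}{\mathsf{Aff}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cM}{\mathcal M}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\intr}{int}
\newcommand{\step}[2]{\par\medskip\noindent\textbf{Step #1:} #2\par\smallskip}

\title{The Minimal Width for Layer-wise Approximation\\ by Deep Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
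A network approximates a function layer-wise if affine readouts of its successive hidden layers converge to that function, no layer being changed once it has been chosen. We determine the least width at which this is possible for every target on $[0,1]^d$. For $\ReLU$ networks it is $\max\{d,m\}+1$ for $\R^m$-valued functions in $L^p$, $1\le p<\infty$, and $d+2$ for real continuous functions in the uniform norm. This is exactly one neuron more than ordinary universal approximation requires, except in $L^p$ with $d=m=1$. In that case a recursion resembling the Tower of Hanoi shows that two neurons still suffice. The uniform lower bound rests on a winding number argument, which shows that the layer-wise limits of width $d+1$ form a meagre set, although the finite networks of that width are dense. The extra neuron is unnecessary for the sine--$\ReLU$ activation of Zhang, Shen and Xu, whose minimal widths are $\max\{d,m,2\}$ and $d+1$.
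\end{abstract}

\section{Introduction}

A universal approximation theorem supplies a new network for each tolerance. Such a network may discard whatever it does not need at that tolerance, and its intermediate layers need not resemble the target. The narrowest known universal networks use these freedoms heavily.

Zhang, Shen and Xu \cite{ZSX} recently studied networks that have neither freedom. For each $f\in L^p([0,1]^d)$ they construct one infinite sequence of hidden layers such that an affine function of the current layer alone approximates $f$, with an error tending to zero as the depth grows. Each layer then has three tasks. It must display the current approximation, keep enough information about the input for all later refinements, and advance the computation of the next approximation. In \cite{ZSX} these tasks are assigned to separate groups of neurons, and the total width is $3dN+2d+4$ for a refinement ratio $N\ge2$.

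We ask to what extent the tasks can share neurons. How much width does it cost to require convergence along the layers of one network, rather than along a sequence of unrelated networks?

\subsection{Main contributions}

Table~\ref{tab} gives the answer. Its first row is known \cite{KMP,HS}, and the other two rows are Theorems~\ref{thm:relu} and~\ref{thm:mix}.

\begin{table}[ht]
\centering
\caption{Minimal widths on $Q=[0,1]^d$, for $1\le p<\infty$.}\label{tab}
\smallskip
\begin{tabular}{lcc}
\toprule
 & $L^p(Q;\R^m)$ & $C(Q)$\\
\midrule
$\ReLU$, a new network for each tolerance & $\max\{d,m,2\}$ & $d+1$\\
$\ReLU$, layer-wise & $\max\{d,m\}+1$ & $d+2$\\
Sine--$\ReLU$, layer-wise & $\max\{d,m,2\}$ & $d+1$\\
\bottomrule
\end{tabular}
\end{table}

Two of the bounds carry most of the difficulty. The first is the failure of width $d+1$ in the uniform norm. We make no assumption on the weights, the readouts or the speed of convergence, and the network need not store its input in designated neurons. We show that, if the target has two wells and no local affine symmetry, then the late layers can never bend some segment of the domain.

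The second is the sufficiency of width two in $L^p([0,1])$. The hidden state is now a plane curve, and a neuron can only flatten a part of it that is cut off by a line. Almost every point must be modified again and again, while the height of the curve stays close to the target. We achieve this by repeatedly carrying the outer parts of the curve from one side of the inner parts to the other, a small amount of measure at a time.

All our results concern convergence. We do not obtain the geometric rates of \cite{ZSX} at these widths.

\subsection{Related work}

Besides \cite{ZSX}, the closest work is that of Huang, Pang and Ye \cite{HPY}, who study one $\ReLU$ layer that is iterated and read out after each step. For uniform convergence to every real continuous target, their Theorem~3 places the minimal width between $\max\{d+1,3\}$ and $\min\{d+42,3d+4\}$. They also obtain sharp rates at larger widths. For scalar targets, their lower bound exceeds the ordinary minimal width only when $d=1$, and its proof uses the repetition of the weights. Theorem~\ref{thm:relu} raises it to $d+2$ in every dimension and shows that the separation persists without weight sharing.

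The multigrade theorem of \cite{ZSX2} gives pointwise monotone residuals at width $5d+1$. There the approximation is a sum of readouts of all preceding layers, so the current layer need not display it.

\paragraph{Minimal width of finite networks.}
Hanin and Sellke \cite{HS} found the uniform threshold $d+1$. The $L^p$ thresholds are due to Park, Yun, Lee and Shin \cite{PYLS} on $\R^d$ and to Kim, Min and Park \cite{KMP} on the cube. The lower bound $\max\{d,m\}$ holds for every activation \cite{Cai}. Our upper bound $d+2$ is a short consequence of the max--min strings of \cite{HS}. We also borrow from \cite{HS} the idea of following the inputs at which no neuron is inactive, and from \cite{PYLS,KMP} the view of a narrow layer as a projection. Topological lower bounds for vector-valued targets, such as those in \cite{CW}, exclude a single accurate network. No such argument applies to scalar targets at width $d+1$, where accurate networks exist.

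\paragraph{Approximation by flows.}
Contracting grid cells to points and then moving the points is a familiar route to $L^p$ approximation \cite{LLS,PYLS}. We use a version that preserves injectivity and controls the intermediate errors. Our treatment of sine combines the use of a smooth neuron as an approximate identity or square \cite{KL} with the Lie bracket method of \cite{CLT,AS}.

\medskip
Section~\ref{sec:main} states the theorems. Section~\ref{sec:proof} derives them from five propositions, which are proved in Section~\ref{sec:aux}. Section~\ref{sec:end} lists what remains open.

\section{Main results}\label{sec:main}

We fix the model in Section~\ref{sec:not} and give the minimal widths in Section~\ref{sec:thm}.

\subsection{Notation}\label{sec:not}

Throughout, $d,m\ge1$, $Q=[0,1]^d$ and $1\le p<\infty$. The space $C(Q)$ of real continuous functions carries the uniform norm. We use $|\cdot|$ for both the Euclidean norm and Lebesgue measure, $\aff(k,n)$ for the affine maps $\R^k\to\R^n$, and $Dh$ for the derivative of $h$. Segments are written $[A,B]$, $(A,B)$, and so on.

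An activation $\varrho:\R^w\to\R^w$ is either $\ReLU(t)=\max\{t,0\}$ in every coordinate, or the \emph{mixed activation} of \cite{ZSX}, which is sine in the first $\min\{w,2\}$ coordinates and $\ReLU$ in the others. A \emph{network of width $w$} consists of maps $\cA_1\in\aff(d,w)$, $\cA_\ell\in\aff(w,w)$ for $\ell\ge2$, and heads $\cB_\ell\in\aff(w,m)$ for $\ell\ge1$. Its hidden states and readouts are
\[
V_0=\Id,\qquad V_\ell=\varrho\circ\cA_\ell\circ V_{\ell-1},\qquad \Phi_\ell=\cB_\ell\circ V_\ell .
\]
Narrower layers are included by padding with zeros. We call $f$ a \emph{layer-wise limit of width $w$} in a space $X$ if $\Phi_\ell\to f$ in $X$ for some such network. The least $w$ for which every $f\in X$ is such a limit is denoted by $w_{\ReLU}(X)$ or $w_{\rm mix}(X)$, according to the activation.

\subsection{Main theorems and their consequences}\label{sec:thm}

\begin{theorem}\label{thm:relu}
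For all $d,m\ge1$ and $1\le p<\infty$,
\[
w_{\ReLU}\bigl(L^p(Q;\R^m)\bigr)=\max\{d,m\}+1,\qquad w_{\ReLU}\bigl(C(Q)\bigr)=d+2 .
\]
Moreover, the uniform layer-wise limits of $\ReLU$ networks of width $d+1$ form a meagre subset of $C(Q)$, which omits a dense set of polynomials.
\end{theorem}

\begin{theorem}\label{thm:mix}
For all $d,m\ge1$ and $1\le p<\infty$,
\[
w_{\rm mix}\bigl(L^p(Q;\R^m)\bigr)=\max\{d,m,2\},\qquad w_{\rm mix}\bigl(C(Q)\bigr)=d+1 .
\]
\end{theorem}

Thus the convergence that \cite{ZSX} obtains at width $8d+4$, with $N=2$, is possible with the same activation at width $\max\{d,2\}$ and at no smaller width. Unrolling a recurrence gives a network in our sense, so Theorem~\ref{thm:relu} also has the following consequence.

\begin{corollary}
For a dense set of polynomials $f$ on $Q$, no recurrence $z_0=\ReLU(\cA_1x)$, $z_{t+1}=\ReLU(\cA z_t)$ of width at most $d+1$ has affine readouts converging uniformly to $f$.
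\end{corollary}

\section{Proof of Theorems~\ref{thm:relu} and~\ref{thm:mix}}\label{sec:proof}

After outlining the argument, we state the five propositions and deduce the theorems from them.

\subsection{Proof strategy}

Two inputs that share a hidden state receive equal readouts at all later layers. For a typical target, every hidden state must therefore be injective off a null set. At width $d$ this forbids a $\ReLU$ neuron to be inactive anywhere. At width $d+1$ the state is a hypersurface, and a layer pushes the part outside a convex cone onto the boundary of the cone. Winding numbers locate points between two wells of the target that no late layer has moved.

For the upper bounds we keep the state injective and improve it in stages. With a spare $\ReLU$ neuron, an update is computed while the state is held fixed. With a sine neuron, the state moves by small diffeomorphisms, and no spare neuron is needed. Both methods require a state of dimension at least two, so $\ReLU$ networks of width two need a separate construction.

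\subsection{Obstructions and refinement procedures}

Call $f\in C(Q)$ \emph{rigid} if the identity is the only invertible affine map $T$ such that $f\circ T=f$ on a nonempty open subset of $\R^d$ contained in $Q\cap T^{-1}Q$. Say that $f$ has \emph{two wells} if there are $a<b$ and disjoint open balls $O_1,O_2$, with closures in $\intr Q$, such that
\[
\inf_{O_i}f<a\qquad\text{and}\qquad f>b\ \text{ on }\partial O_i,\qquad i=1,2.
\]
When $d=1$, we also require each endpoint $e$ of $O_1$ and $O_2$ to lie in a compact interval $N_e\subset(0,1)$ on which $f>b$, with $f(e)$ larger than the values of $f$ at both ends of $N_e$.

\begin{proposition}\label{prop:wells}
Let $f$ be rigid and have two wells. If $f$ is a uniform layer-wise limit of a $\ReLU$ network of width $d+1$, then $f$ is affine on some nondegenerate segment.
\end{proposition}

\begin{proposition}\label{prop:low}
\begin{enumerate}
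\item[(i)] A rigid function that is an $L^1$ layer-wise limit of a $\ReLU$ network of width $d$ is affine.
\item[(ii)] Some polynomial map $Q\to\R^m$ is not an $L^1$ layer-wise limit of width less than $m$ for either activation, nor of width $m$ for $\ReLU$ if $m>d$.
\item[(iii)] For the mixed activation, some $f\in C(Q)$ is not a uniform layer-wise limit of width $d$. If $d=1$, it is not such a limit in $L^1$ either.
\end{enumerate}
\end{proposition}

A \emph{coordinate flow} on $\R^n$ is the flow, for times in $[0,1]$, of a complete vector field $\varphi(z_j)\partial_i$ with $\varphi$ smooth. We allow $i=j$.

\begin{proposition}\label{prop:coord}
Let $n\ge2$ and $\eps>0$, and let $G,F:Q\to\R^n$ be continuous, with $G$ injective. Finitely many coordinate flows can be applied to $G$ in succession so that the $L^p$ distance to $F$ never exceeds $\|G-F\|_{L^p}+\eps$ and ends below $\eps$.
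\end{proposition}

A \emph{layer map} is a map $\cB\circ\varrho\circ\cA$ with $\cA,\cB\in\aff(n,n)$ and $\varrho$ the mixed activation.

\begin{proposition}\label{prop:flow}
Let $n\ge2$, let $X$ be a complete smooth vector field on $\R^n$ with flow $e^{tX}$, let $E$ be a closed ball, and let $\eps>0$. There are layer maps $T_1,\dots,T_r$ and times $t_k\in[0,1]$, with $t_r=1$, such that each $T_k\circ\dots\circ T_1$ is smooth near $E$ and within $\eps$ of $e^{t_kX}$ in $C^1(E)$.
\end{proposition}

\begin{proposition}\label{prop:two}
Every $f\in L^p([0,1])$ is an $L^p$ layer-wise limit of a $\ReLU$ network of width two.
\end{proposition}

\subsection{Completion of the proof}

\step{1}{Lower bounds.}
Let $\mathcal P$ consist of the polynomials
\[
f(x)=q(x)+\delta\sum_{i=1}^d\bigl(x_i^{2N}+i\,x_i^{2N-3}\bigr),\qquad \delta>0,\quad N\ge2,\quad \deg q<2N-3 .
\]
This set is dense in $C(Q)$. Its members have degree $2N$ on every line, so they are affine on no segment. They are also rigid. Indeed, if $f\circ T=f$ on an open set, then this is a polynomial identity. In degree $2N$ it says that the linear part of $T$ preserves the $\ell^{2N}$ norm and is thus a signed permutation. Degree $2N-1$ shows that $T(0)=0$, and degree $2N-3$ then gives $T=\Id$.

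Apply Proposition~\ref{prop:low}(i) to a target with first component in $\mathcal P$. Together with part (ii), this gives $w_{\ReLU}(L^p)\ge\max\{d,m\}+1$.

The functions with two wells form an open set. This set is dense, since we can make a function constant on a small ball and add small bumps there. By Proposition~\ref{prop:wells}, none of its elements that lie in $\mathcal P$ is a uniform layer-wise limit of width $d+1$. Hence $w_{\ReLU}(C(Q))\ge d+2$. Next, the nonrigid functions form a countable union of closed sets: require $f\circ T=f$ on some closed ball of radius $1/n$, with $T$ in a compact set of invertible maps other than $\Id$. The same holds for the functions that are affine on a segment. All these closed sets miss $\mathcal P$ and are therefore nowhere dense. Proposition~\ref{prop:wells} now gives meagreness.

For the mixed activation, a width less than $d$ makes all readouts constant along a fixed direction, which excludes the target $|x|^2$. The other lower bounds are Proposition~\ref{prop:low}(ii) and (iii).

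\step{2}{Upper bounds for $\ReLU$.}
A \emph{max--min string} is the last term of a finite sequence $s_1=l_1$, $s_{k+1}=\max\{s_k,l_{k+1}\}$ or $\min\{s_k,l_{k+1}\}$, where the $l_k$ are affine. A $\ReLU$ neuron copies a bounded quantity after a shift. If the variables are copied, one further neuron computes the successive $s_k$, because $\max\{s,l\}=l+\ReLU(s-l)$ and $\min\{s,l\}=l-\ReLU(l-s)$. By \cite[Proposition~3]{HS}, every $f\in C(Q)$ is a uniform limit of strings. Compute these strings one after another with $d+1$ neurons, and let one more neuron hold the last completed string. Reading out this neuron gives $w_{\ReLU}(C(Q))\le d+2$.

Now let $f\in L^p(Q;\R^m)$ and $n=\max\{d,m,2\}$. The time-one map of a coordinate flow replaces $z_i$ either by $z_i+\psi(z_j)$ with $j\ne i$, or by $\psi(z_i)$ with $\psi'>0$. On a compact interval, approximate $\psi$ uniformly by a continuous piecewise affine function with only two slopes, both positive in the second case. The resulting map is still injective. A function with two slopes is a string: add its pieces from left to right, using a maximum for the larger slope and a minimum for the smaller. So width $n+1$ suffices to hold a state in $\R^n$ for several layers and then apply such a map.

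Choose continuous $F_r\to(f,0)$ in $L^p(Q;\R^n)$ and start from $G_0(x)=(x,0)$. At stage $r$, apply Proposition~\ref{prop:coord} to $G_{r-1}$ and $F_r$ with $\eps=1/r$, and realize the time-one maps accurately as above. We obtain a continuous injective state $G_r$ with $\|G_r-F_r\|_{L^p}\le2/r$. All states of this stage are within $\|G_{r-1}-F_r\|_{L^p}+2/r$ of $F_r$, and this quantity tends to zero. Reading out the first $m$ coordinates gives $w_{\ReLU}(L^p)\le n+1$. This is the required bound unless $d=m=1$, and that case is Proposition~\ref{prop:two}.

\step{3}{Upper bounds for the mixed activation.}
Repeat the last argument at width $n$, following each coordinate flow by Proposition~\ref{prop:flow}. The state stays injective, because a map sufficiently $C^1$-close to a diffeomorphism on a closed ball is injective there. Hence $w_{\rm mix}(L^p)\le n$.

For $f\in C(Q)$, use smooth states $(G,g):Q\to\R^d\times\R$ with $\|DG-\Id\|<1/2$ in operator norm, starting from $(x,0)$. Such a $G$ is injective. At stage $r$ we can therefore choose a polynomial $\varphi$ with $|g+\varphi\circ G-f|<1/r$ on $Q$. The flow of $\varphi(z_1,\dots,z_d)\partial_{d+1}$ fixes $G$ and moves $g$ linearly to $g+\varphi\circ G$. Follow it by Proposition~\ref{prop:flow} to within $1/r$, and closely enough to retain the bound on $DG$. The error of the last coordinate stays below its initial value plus $2/r$ and ends below $2/r$. Thus $w_{\rm mix}(C(Q))\le d+1$. \qed

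\section{Proofs of the auxiliary propositions}\label{sec:aux}

Sections~\ref{sec:wells} and~\ref{sec:low} prove the obstructions. Sections~\ref{sec:flows} and~\ref{sec:two} contain the constructions.

\subsection{The obstruction at width $d+1$}\label{sec:wells}

Call a continuous map $V$ on $Q$ \emph{faithful} if finitely many hyperplanes divide $\intr Q$ into open convex cells such that $V$ is affine on each cell and no point of a cell has the same image as another point of $Q$. Such a map has rank $d$ on every cell, and its fibres are finite.

\begin{lemma}\label{lem:faith}
If the readouts of a $\ReLU$ network converge in $L^1$ to a rigid function $f$, then every $V_\ell$ is faithful.
\end{lemma}

\begin{proof}
Suppose that $V_\ell\circ T=V_\ell$ on a nonempty open set, with $T$ affine and invertible. The same identity holds for all later readouts, hence for $f$, so $T=\Id$. Choose cells on which $V_\ell$ is affine. Taking for $T$ a small translation shows that $V_\ell$ has rank $d$ on each cell. If the images of two distinct closed cells met in a set of dimension $d$, composing one affine piece with the inverse of the other would give such a map $T\ne\Id$. So the points that share their image with another point lie in finitely many hyperplanes, which we add to the subdivision.
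\end{proof}

\begin{lemma}\label{lem:open}
If a faithful map $V$ sends an open set $O\subset\intr Q$ into a $d$-dimensional affine space $H$, then $V:O\to H$ is open.
\end{lemma}

\begin{proof}
For $x\in O$, every sufficiently small ball $O'$ about $x$ satisfies $V(x)\notin V(\partial O')$. The Brouwer degree of $V$ on $O'$ is constant near $V(x)$. It equals $\pm1$ at the image of a point of a cell close to $x$. Hence $V(O')$ is a neighbourhood of $V(x)$ in $H$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:wells}]
Choose $a_0<a$ and $\eps>0$ such that $\inf_{O_i}f<a_0-\eps$ for $i=1,2$ and $5\eps<b-a$. If $d=1$, also let $f(e)$ exceed the values at the ends of $N_e$ by more than $2\eps$. Fix $\ell_0\ge1$ with $|\Phi_\ell-f|<\eps$ on $Q$ for all $\ell\ge\ell_0$. Below, $\ell\ge\ell_0$.

\step{1}{The late affine maps are invertible.}
Suppose that the range of $\cA_{\ell+1}$ lies in a hyperplane $H$. The map $G=\cA_{\ell+1}\circ V_\ell$ is faithful because $V_{\ell+1}$ is, so $G:\intr Q\to H$ is open. We have $\Phi_{\ell+1}=g\circ G$, where $g=\cB_{\ell+1}\circ\ReLU$ on $H$. If $d=1$, then $G$ is monotone and $g$ has at most two kinks. So $\Phi_{\ell+1}$ has at most three monotone pieces, whereas two wells require four.

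Let $d\ge2$, and let $S\subset O_1$ be the compact set of minimizers of $\Phi_{\ell+1}$ on $\overline O_1$. Take an extreme point $z\in G(S)$ of $\conv G(S)$. Among the coordinate functions vanishing at $z$, no two have independent derivatives on $H$. Otherwise, by openness, two neurons would vanish on an open set, and $V_{\ell+1}$ would have rank less than $d$ there. Hence these coordinates all vanish on some line in $H$ through $z$. Near $z$, the function $g$ is affine on this line and minimal at $z$, so it is constant. By openness, $G(S)$ contains a segment centred at $z$, a contradiction.

We can now describe all late layers in one coordinate system. Put $\cM_{\ell_0}=\Id$, $\cM_{\ell+1}=\cA_{\ell+1}\circ\cM_\ell$, and
\[
U_\ell=\cM_\ell^{-1}\circ V_\ell,\qquad y_\ell=\cB_\ell\circ\cM_\ell,\qquad \cC_\ell=\cM_{\ell+1}^{-1}\bigl([0,\infty)^{d+1}\bigr).
\]
Then $\Phi_\ell=y_\ell\circ U_\ell$, and $U_{\ell+1}=\cM_{\ell+1}^{-1}\circ\ReLU\circ\cM_{\ell+1}\circ U_\ell$ takes values in $\cC_\ell$. Say that $x$ is \emph{moved} at step $\ell$ if $U_\ell(x)\notin\cC_\ell$. Otherwise $U_{\ell+1}(x)=U_\ell(x)$. A moved point has two properties.
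\begin{enumerate}
\item[(M1)] The segment $[U_\ell(x),U_{\ell+1}(x)]$ misses $\intr\cC_\ell$.
\item[(M2)] If $x\in\intr Q$, then near $x$ the map $U_{\ell+1}$ is an open map into a hyperplane.
\end{enumerate}
Both hold because some preactivation is negative near $x$; the second also uses Lemma~\ref{lem:open}.

\step{2}{Winding numbers are inherited from the preceding layer.}
Let $z\notin U_\ell(\overline O_i)$ and $y_\ell(z)<b-3\eps$. Define $W^i_\ell(z)$ as the degree of
\[
O_i\ni x\longmapsto\frac{U_\ell(x)-z}{|U_\ell(x)-z|}\in\mathbb S^d
\]
over a direction $u$ with $Dy_\ell(u)\le0$. These directions form a closed hemisphere, which is connected and misses the image of $\partial O_i$. So the choice of $u$ is irrelevant, and $W^i_\ell$ is locally constant where defined. It is the signed number of crossings of $U_\ell(O_i)$ by a generic descending ray from $z$. In particular, it changes by $\pm1$ when $z$ passes through a single flat sheet of $U_\ell(O_i)$. We claim that
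\begin{equation}\label{eq:inherit}
W^i_{\ell+1}(z)\ne0\ \Longrightarrow\ z\in\intr\cC_\ell,\ \text{ and }\ W^i_\ell(z)=W^i_{\ell+1}(z)\ \text{ if also }y_\ell(z)<b-3\eps .
\end{equation}

If $z\notin\cC_\ell$, the directions from $z$ to $U_{\ell+1}(Q)$ omit a closed hemisphere. Any two closed hemispheres meet, so $W^i_{\ell+1}(z)=0$. Since $\{W^i_{\ell+1}\ne0\}$ is open, the first assertion follows.

For the second, we replace $O_i$ by an open set $O$ such that $\Phi_{\ell+1}\ge b-\eps$ on $\partial O$ and on the symmetric difference of $O$ and $O_i$, and such that
\begin{equation}\label{eq:rim}
y_\ell\circ U_{\ell+1}\ge b-3\eps\quad\text{on }\partial O .
\end{equation}
The inequality in \eqref{eq:rim} holds at every unmoved point where $\Phi_{\ell+1}\ge b-\eps$, since its left side equals $\Phi_\ell$ there. If $d=1$, replace each endpoint $e$ by the leftmost maximizer of $\Phi_{\ell+1}$ on $N_e$. This point is interior to $N_e$ and is unmoved, because (M2) would make $\Phi_{\ell+1}$ constant or open near it. If $d\ge2$, let $O=\{x\in O_i:\Phi_{\ell+1}(x)<b-\eps\}$. Its boundary lies in the compact set $S=\{x\in O_i:\Phi_{\ell+1}(x)=b-\eps\}$. Two intersecting hyperplanes of $\R^{d+1}$ share a line, so by (M2) the image of a moved point of $S$ is the centre of a segment in $U_{\ell+1}(S)$. The extreme points of $\conv U_{\ell+1}(S)$ thus come from unmoved points, and \eqref{eq:rim} follows by convexity.

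By excision, replacing $O_i$ by $O$ changes neither degree. By \eqref{eq:rim}, the straight homotopy from $U_\ell$ to $U_{\ell+1}$ keeps $\partial O$ in $\{y_\ell>y_\ell(z)\}$. By (M1) and the first assertion, it avoids $z$ on $\overline O$. Computing both degrees over a direction with $Dy_\ell(u)\le0$ and $Dy_{\ell+1}(u)\le0$ proves \eqref{eq:inherit}.

\step{3}{Almost every level contains a point that has not moved since $\ell_0$.}
Fix $n>\ell_0$ and $c\in(a_0,a)$ different from the values of $\Phi_n$ at the vertices of the cells of $U_n$. Each $O_i$ contains a point $x_i$ of a cell with $\Phi_n(x_i)=c$, and $\Phi_n$ is not constant on that cell. Near $U_n(x_i)$, the set $\Sigma=U_n(\overline O_1\cup\overline O_2)$ is a single flat sheet transverse to $\Pi=\{y_n=c\}$. Across this sheet $W_n^i$ jumps, while the other winding number is constant. Let
\[
Z=\{z\in\Pi\setminus\Sigma:\ W^1_n(z)\ne0\ \text{ or }\ W^2_n(z)\ne0\}.
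\]
Some segment $[z,z']$ with ends in $Z$ meets $\Sigma$. Otherwise both winding numbers would be constant on $Z$, and both constants would be nonzero because of the jumps. Then $W_n^2\ne0$ near $U_n(x_1)$, so $Z$ would contain nearby points on both sides of that sheet, a contradiction.

Let $q=U_n(x)$ and $q'=U_n(x')$ be the first and last points of $[z,z']$ in $\Sigma$. They may coincide. We prove the following by downward induction on $k=n,\dots,\ell_0$:
\begin{quote}
$U_k(x)=q$ and $U_k(x')=q'$. At every point of $[z,q)$ close to $q$, and of $(q',z']$ close to $q'$, one of $W_k^1,W_k^2$ is defined and nonzero.
\end{quote}
This holds for $k=n$. If it holds for $k+1$, then \eqref{eq:inherit} puts those nearby points in $\intr\cC_k$. By convexity $q,q'\in\intr\cC_k$, and (M1) shows that $x$ and $x'$ are unmoved at step $k$. Therefore
\[
y_k(q)=\Phi_k(x)<c+2\eps<b-3\eps,
\]
and likewise for $q'$. The second part of \eqref{eq:inherit} now applies close to $q$ and $q'$, which completes the induction.

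\step{4}{Pass to the limit.}
The sets $E_n=U_{\ell_0}^{-1}(\cC_{\ell_0}\cap\dots\cap\cC_{n-1})$ are compact and decreasing. By Step~3, $\Phi_n(E_n)\supset[a_0,a]$. Uniform convergence gives $f(E)\supset[a_0,a]$ for $E=\bigcap_nE_n$. Thus $E$ is infinite and has two points in one closed cell of $U_{\ell_0}$. By convexity of the cones, it contains the segment joining them. On this segment $U_n=U_{\ell_0}$ for all $n\ge\ell_0$, so these $\Phi_n$ are affine there, and so is $f$.
\end{proof}

\subsection{The obstructions at widths $d$ and $m$}\label{sec:low}

\begin{proof}[Proof of Proposition~\ref{prop:low}]
(i) A negative preactivation would give $V_\ell$ rank less than $d$ on an open set, contrary to Lemma~\ref{lem:faith}. Hence all readouts are affine, and so is their limit.

\smallskip
(ii) Let $f(x)=(q_1(x_1),\dots,q_m(x_1))$, where the $q_j$ are linearly independent polynomials with $q_j(0)=\int_0^1q_j=0$. Then $\lambda\circ f\ne0$ almost everywhere for each nonzero affine function $\lambda$. For each unit vector $e$, the function $e\cdot f$ has mean zero and is therefore negative somewhere. By compactness, and since $f(0)=0$, there are $r,\kappa>0$ such that $\{|f|<r/2\}$ and all the sets $\{e\cdot f<-4r\}$ have measure at least $2\kappa$.

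Put $\|\lambda\|=|\lambda(0)|+|D\lambda|$. By compactness again, $|\{|\lambda\circ f|\le t\}|\to0$ as $t\downarrow0$, uniformly for $\|\lambda\|=1$. Hence there is $c>0$ such that
\begin{equation}\label{eq:nondeg}
\int_E|\lambda\circ\Phi|\ge c\|\lambda\|\qquad\text{whenever }|E|\ge\kappa\text{ and }\|\Phi-f\|_{L^1}\le c .
\end{equation}
Such a $\Phi$ maps no set of measure $\kappa$ into a hyperplane. This excludes widths less than $m$.

Suppose that $m>d$ and that the readouts of a $\ReLU$ network of width $m$ converge to $f$. Take a small $\eps>0$ and $\ell_0$ such that $\|\Phi_\ell-f\|_{L^1}\le\eps$ for $\ell\ge\ell_0$. Then $S=\{|\Phi_{\ell_0}|<r\}$ and all the sets $\{e\cdot\Phi_\ell<-3r\}$ have measure at least $\kappa$. By \eqref{eq:nondeg} the head $\cB_\ell$ is invertible, so each preactivation of layer $\ell+1$ has the form $\lambda\circ\Phi_\ell$. If $\lambda$ were negative somewhere in $\{|z|<3r\}$, the neuron would vanish on a set of measure $\kappa$, and $\Phi_{\ell+1}$ would map that set into a hyperplane. Consequently $\Phi_{\ell+1}$ is an affine function of $\Phi_\ell$ on $\{|\Phi_\ell|<3r\}$.

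We show by induction that $\Phi_\ell=T_\ell\circ\Phi_{\ell_0}$ on $S$ with $T_\ell$ affine. If this holds for $\ell$, then \eqref{eq:nondeg} bounds the norm of each component of $T_\ell-\Id$ by $2\eps/c$. For $\eps$ small, independently of $\ell$, this gives $|\Phi_\ell|<3r$ on $S$, and the induction continues. In the limit, $f$ agrees almost everywhere on $S$ with a piecewise affine map. Since $d<m$, it maps a set of positive measure into a hyperplane, a contradiction.

\smallskip
(iii) Choose $f$ whose local minimizers in $\intr Q$ are dense and have pairwise distinct values; they are then strict. Such an $f$ exists by Baire's theorem. Indeed, having a local minimizer in a given rational ball, and having different minima on two given disjoint closed rational balls, each hold on a dense open set.

Suppose that a network of width $d$ converges to $f$ in the stated sense. We claim that all $V_\ell$ are injective. Otherwise take the first that is not, and let $V=V_{\ell-1}$. By invariance of domain, $V(\intr Q)$ is open. On some open part of it, $\varrho\circ\cA_\ell$ is invariant under an invertible affine map $T\ne\Id$ that keeps this part inside $V(\intr Q)$. Namely, $T$ is a small translation if $\cA_\ell$ is singular or a $\ReLU$ preactivation is somewhere negative. In the remaining case, a sine preactivation passes through a critical point of sine, and $T$ is the corresponding reflection.

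On a suitable open set, $\sigma=V^{-1}\circ T\circ V$ is a homeomorphism onto an open set, has no fixed point, and satisfies $V_\ell\circ\sigma=V_\ell$. When $d=1$, the map $V$ is analytic, so we may take $\sigma$ to be a diffeomorphism. In either mode of convergence we get $f\circ\sigma=f$. Then $\sigma$ carries a local minimizer to another one with the same value, which proves the claim.

Each $\Phi_\ell$ is therefore constant or open on $\intr Q$, and attains its minimum over any closed ball in $\intr Q$ on the boundary. A uniform limit has the same property, but $f$ does not. If $d=1$, each $\Phi_\ell$ is monotone, so $L^1$ convergence is impossible too.
\end{proof}

\subsection{Refinement by flows}\label{sec:flows}

\begin{proof}[Proof of Proposition~\ref{prop:coord}]
Fix $\theta>0$. Since $G^{-1}$ is uniformly continuous, there is a grid of cubes in $\R^n$, of diameter less than $\theta$, such that $F$ varies by less than $\theta$ on the preimage of each cube. After a translation, the grid hyperplanes have null preimages. Let $z^\nu$ be the centres of the cubes meeting $G(Q)$. Choose points $w^\nu$ with distinct second coordinates, each within $2\theta$ of $F$ on the preimage of its cube.

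We first choose shears that carry each $z^\nu$ to $w^\nu$. Small generic linear shears $z_1\mapsto z_1+\alpha_jz_j$, $j\ge2$, give the centres distinct first coordinates and move them by less than $\theta$ in total. By interpolation, shears $z_i\mapsto z_i+\varphi_i(z_1)$ then give them the coordinates $w^\nu_i$ for $i\ge2$. A last shear $z_1\mapsto z_1+\varphi_1(z_2)$ corrects the first coordinate. Each shear is the time-one map of a coordinate flow.

Before these shears, apply in each coordinate a flow that preserves the grid intervals and attracts their interiors to the midpoints. By making the attraction strong, we bring $G(x)$ arbitrarily close to the centre of its cube, except for $x$ in a set of arbitrarily small measure. All states of the process are bounded independently of this strength. Outside the exceptional set, the $i$th coordinate stays within $5\theta$ of the interval between $G_i(x)$ and $F_i(x)$, and it ends within $5\theta$ of $F_i(x)$. Taking first $\theta$ and then the exceptional measure small proves the proposition.
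\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:flow}]
Call a smooth field $X$ \emph{attainable} if, for each closed ball $E$, there are finite compositions $S_t$ of layer maps such that, in $C^1(E)$ as $t\downarrow0$,
\[
S_t=\Id+tX+o(t)
\]
and all partial compositions are smooth near $E$ and uniformly $\Id+o(1)$. For such a field, the iterates of $S_{\tau/N}$ follow the flow up to time $\tau$ in $C^1$, on any closed ball on which it exists up to that time. This is the convergence of Euler's method for the differential equation and its variational equation. It therefore suffices to show that every smooth field lies in
\[
\mathcal L=\{X:\ X\text{ and }-X\text{ are attainable}\}.
\]

Rescaling $t$ and composing show that $\mathcal L$ is a vector space. It is invariant under linear changes of coordinates and, by a diagonal choice, closed under local $C^1$ limits. It is also closed under Lie brackets, because
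\[
e^{-\sqrt tY}\circ e^{-\sqrt tX}\circ e^{\sqrt tY}\circ e^{\sqrt tX}=\Id+t[X,Y]+o(t)
\]
locally in $C^1$, and each factor can be followed with error $t^2$.

On a bounded interval, a $\ReLU$ neuron copies its input, and a sine neuron gives any of
\[
\frac{\sin(ts)}t=s+O(t^2),\qquad \frac{\sqrt2\sin(2ts\mp\pi/4)\pm1}{2t}=s\pm ts^2+O(t^2),
\]
with errors in $C^1$. So $\mathcal L$ contains $z_1^2\partial_1$, and composing the approximate identity with an affine map shows that it contains the affine fields. By a change of coordinates it contains $\lambda(z)^2v$ for every linear form $\lambda$ and vector $v$ with $\lambda(v)\ne0$. Limits and sums give all fields of degree at most two. For $k\ge1$,
\begin{gather*}
[z_1^2\partial_1,\,z_1^k\partial_2]=kz_1^{k+1}\partial_2,\qquad
[z_1^2\partial_1,\,z_1^kz_2\partial_2]=kz_1^{k+1}z_2\partial_2,\\
[z_1^k\partial_2,\,z_2\partial_1]=z_1^k\partial_1-kz_1^{k-1}z_2\partial_2 .
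\end{gather*}
Hence $\mathcal L$ contains all $z_1^k\partial_1$ and $z_1^k\partial_2$, and thus all $\lambda(z)^kv$. These span the polynomial fields, which are locally $C^1$-dense.
\end{proof}

\subsection{Realization with two neurons}\label{sec:two}

We use coordinates $(\xi,y)$ in the plane and call $y$ the \emph{height}. Fix $M>0$. A \emph{curve} is an injective, continuous, piecewise affine map $\gamma$ from an interval $[0,s]$, $0<s\le1$, into the strip $\{|y|<M\}$. Its \emph{edges} are maximal straight pieces, which need not be parametrized affinely. An edge is \emph{exposed} if the rest of the curve lies strictly on one side of its line.

A \emph{cut} is a map
\[
z\longmapsto z-\ReLU(h(z))\,v,\qquad h\text{ affine},\quad Dh(v)=1 .
\]
It projects the half-plane $\{h>0\}$, its \emph{cap}, onto the boundary line along $v$, and fixes all other points. On a bounded set, the result is an affine function of the two neurons $\ReLU(-h)$ and $\ReLU(h'+\text{const})$, where $h'$ is a nonzero linear form with $h'(v)=0$. So it suffices to find a curve on $[0,1]$, initially affine, and an infinite sequence of cuts under which its height converges to $f$.

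Suppose that a cap meets a curve exactly in two consecutive segments $(A,B]\cup[B,C)$, with $A$ and $C$ on its boundary, and that $(A,C)$ misses the curve. We may choose $v$ to send $B$ to any $B'\in(A,C)$. The two segments are then mapped affinely onto $[A,B']$ and $[B',C]$. We say that we \emph{clip $B$ along $[A,C]$}. A clip produces a curve inside the convex hull of the old one.

The first lemma carries a parameter interval around a corner in small portions.

\begin{lemma}\label{lem:slide}
Let a curve $\gamma$ end with two exposed nonhorizontal edges $[A,B]$ and $[B,C]$. Let $u^-<u<u'$ have images in $(A,B)$, put $J=[u,u']$, and let $Z\in(B,C)$ and $\theta>0$. There is a finite sequence of clips along nonhorizontal chords, fixing $C$ and the curve up to $A$, with the following properties.
\begin{enumerate}
\item[(i)] The final curve ends with edges $[A,B']$ and $[B',C]$, where $|B'-B|<\theta$. It maps $u^-$ into $(A,B')$, and it maps $J$ into $(B',C)$ within $\theta$ of $Z$.
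\item[(ii)] After each clip, every $t\le u^-$ is within $\theta$ of its initial position, and every $t\in J$ outside a set of measure $\theta$ is at its initial position or within $\theta$ of $Z$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $u'=t_0>\dots>t_N=u>t_{N+1}>t_{N+2}>u^-$ with gaps less than $\theta/3$, and put $X_i=\gamma(t_i)$. Clip $B$ along $[X_0,B_0]$, where $B_0\in(B,Z)$ is close to $B$. For $i=1,\dots,N+2$, the curve runs through $A,X_{i-1},B_{i-1},Z,C$, and we make two clips.
\begin{itemize}
\item Clip $X_{i-1}$ along $[X_i,B_{i-1}]$, sending it to a point $B_i$ close to $B_{i-1}$.
\item Clip $B_{i-1}$ along $[B_i,Z]$, sending it to within $\theta/2$ of $Z$.
\end{itemize}
After these, $[t_i,t_{i-1}]$ parametrizes $[X_i,B_i]$, and no smaller parameter has moved. Everything that was on $[X_{i-1},B_{i-1}]$ is on $[B_i,Z]$, and everything that was on $[B_{i-1},Z]$ is within $\theta/2$ of $Z$. So at most three of the subintervals are in transit at any time. After round $N+2$, all of $J$ lies on $(B_{N+2},Z)$ within $\theta/2$ of $Z$. Put $B'=B_{N+2}$. Finally, clip $X_{N+2}$ along $[A,B']$ and $Z$ along $[B',C]$, moving each by less than $\theta/2$.

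To justify the clips, choose $B^*$ inside the triangle $ABC$ so close to $B$ that the closed region between the paths $ABC$ and $AB^*C$ meets the curve up to $A$ only at $A$. If all $B_i$ are close enough to $B$, every clipped triangle lies in this region. It is also a corner of the convex polygon obtained from $\conv\gamma$ by removing the earlier triangles. So its cap and open chord contain no other part of the curve. Each chord is nearly parallel to one of the original edges and is thus nonhorizontal.
\end{proof}

We call this operation \emph{sliding $J$ to $Z$}. It applies only at exposed edges, so we need a way to move the later part of a curve aside.

A \emph{base} is a curve $K$ whose terminal point $P$ is its unique highest or unique lowest point. We give the definitions for the first case and reflect them for the second. A \emph{leg} on $K$ is a segment $[P,B]$ in the strip such that $B$ is lower than all of $K$ and the line $PB$ meets $\conv K$ only at $P$. Then $K\cup[P,B]$ is again a base. The leg is \emph{$R$-far to the right} if
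\[
\xi(B)-\xi(P)>R\qquad\text{and}\qquad y(B)<-M+1/R,
\]
and similarly to the left. Since $K$ is a polygonal line, for large $R$ every such segment in the strip is a leg. We say \emph{far} when $R$ is as large as the preceding choices require.

Fix $\eps>0$. A \emph{load} is a nondegenerate closed parameter interval $J$ together with an open interval of heights, its \emph{band}. A \emph{$k$-stack} on $K$ continues $K$ to a curve on $[0,1]$ by $k+1$ successive legs. Each of the first $k$ legs carries one load in its interior, at heights inside the band. A sequence of cuts is \emph{safe} if, after each cut, we have a curve and every load $J$ is in its band outside a set of measure at most $\eps|J|$.

\begin{lemma}\label{lem:stack}
Let a base $K$ carry a $k$-stack. For each side and each $R$, there are finite safe sequences of cuts, fixing $K$ pointwise, that produce either of the following, with the same loads:
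\begin{enumerate}
\item[(a)] a $k$-stack on $K$ all of whose legs are $R$-far to that side;
\item[(b)] a $k$-stack on $K\cup e$, where $e$ is a leg on $K$ that is $R$-far to that side.
\end{enumerate}
\end{lemma}

The lemma for a given $k$ lets us \emph{work underneath} a $k$-stack. By (b), we can append far legs to the base. By (a), we can perform any clip of the base along a nonhorizontal chord. Indeed, if $\{h>0\}$ is its cap, first send all legs far to the side on which $h$ decreases. Then $h$ decreases strictly along each leg, so the clip does not touch the stack. The base keeps its terminal point and its convex hull does not grow, so the stack remains a stack. In particular, Lemma~\ref{lem:slide} can be applied to the base.

\begin{proof}[Proof of Lemma~\ref{lem:stack}]
We use induction on $k$. Let $e=[P,B]$ be the first leg and $L$ its line. By symmetry, assume that $P$ is the highest point of $K$ and that $K\setminus\{P\}$ lies to the right of $L$.

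\step{1}{The case $k=0$.}
Rotate $L$ slightly about $P$ so that it strictly separates $B$ from $K\setminus\{P\}$. A cut along this line sends $B$ to a point $B''$ slightly higher than $P$. If $[P,B']$ is a far leg on either side, its line strictly separates $B''$ from $K\setminus\{P\}$. A second cut sends $B''$ to $B'$, which proves (a).

For (b), take $B^-\in(P,B')$ so close to $B'$ that $[P,B^-]$ is still an $R$-far leg. Let $[B^-,T]$ be a leg on $K\cup[P,B^-]$. Its line cuts off only $(B^-,B']$, and we cut so that $B'$ goes to $T$.

\step{2}{Carry the first leg to the other side of $K$.}
Let $k\ge1$, and let $J$ be the load on $e$. The remaining legs form a $(k-1)$-stack, and we work underneath it. We shall replace $e$ by an $R$-far leg to the right carrying $J$.

Append a far leg $[B,T]$ to the left and then a far leg $[T,B']$ to the right. We may assume that $T$ is to the left of $L$ and $B'$ to its right, that $[T,B']$ meets $L$ at a point $S_0$ higher than $P$, and that $[P,B']$ is an $R$-far leg on $K$ whose line has $B$ and $K\setminus\{P\}$ below it. Choose $D\in(P,B)$ just before the load, at a height in its band. Choose $S\in(T,S_0)$ close to $S_0$. The lines $BS$, $DS$ and $PS$ are small rotations of $L$, and they all have $K\setminus\{P\}$ and $B'$ strictly on their right. We proceed as follows, the caps in (1), (2) and (4) being the left sides of these lines.
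\begin{enumerate}
\item[(1)] Clip $T$ along $[B,S]$.
\item[(2)] Clip $B$ along $[D,S]$, sending it so close to $D$ that $J$ stays in its band.
\item[(3)] The edges $[D,S]$ and $[S,B']$ are now exposed. Slide $J$ to the point of $(S,B')$ at the height of $D$. This moves $S$ by an arbitrarily small amount, and we keep its name.
\item[(4)] Clip $D$ along $[P,S]$.
\item[(5)] Choose $Z\in(S,B')$ before the load and lower than $P$. Clip $S$ along $[P,Z]$.
\item[(6)] Clip $Z$ along $[P,B']$ in the horizontal direction.
\end{enumerate}
To check (5), note that $S$ lies above the line $PB'$, because $B$ lies below it. Hence $Z$ also lies above it, and the slope of $PZ$ is between that of $PB'$ and zero. Thus $K\setminus\{P\}$ and $B'$ lie below the line $PZ$, while $S$ lies above it. In (6) the horizontal direction is allowed because $y(B')<y(Z)<y(P)$, and it preserves all heights. For small $\theta$ in (3), the whole sequence is safe, and it ends with $J$ in its band on $[P,B']$.

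\step{3}{Complete the induction.}
Applying Step~2 once, or once more in mirror image, makes the first leg $e$ an $R$-far leg to the prescribed side. Assertion (a) for the remaining $(k-1)$-stack then gives (a).

For (b), append to this leg a far leg $e'$ heading to the side of its line on which $K$ lies. Both $e$ and $e'$ are exposed in the base, and $e'$ passes through all heights of $e$. Slide $J$ to a point of $e'$ in its band. For small $\theta$, the two perturbed edges are still legs, and the first is still $R$-far. The second, together with the $(k-1)$-stack, is the required $k$-stack.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:two}]
A \emph{track} is a curve on $[0,1]$ consisting of a nonhorizontal segment followed by finitely many legs.

\step{1}{One refinement.}
Let $\gamma$ be a track, $g$ a step function with $|g|<M$, and $\eps>0$. We construct cuts leading to a new track whose height is within $\eps$ of $g$ outside a set of measure $\eps$. After each intermediate cut, the height at $t$ will be within $\eps$ of $y(\gamma(t))$ or of $g(t)$ outside a set of measure $3\eps$.

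Bend the last edge near its end, as in the proof of (b) for $k=0$. This gives a $0$-stack on the base $\gamma|_{[0,s]}$ for some $s>1-\eps/2$. Choose finitely many disjoint closed intervals, called \emph{pieces}, of length less than $\eps$ and total length greater than $1-\eps$. We require that $g$ is constant on each piece and that each piece is mapped into the interior of an edge of the base. We turn the pieces into loads in decreasing order of the parameter, always working underneath the current stack.

Suppose that the last edge of the base carries an untreated piece, and let $J$ be the last one. Append a far leg $e'$ so that the last two edges are exposed, and slide $J$ onto $e'$. In Lemma~\ref{lem:slide}, choose $u^-$ after all the other untreated pieces. Append a far leg $e''$ in the same way. Its ends are close to opposite sides of the strip, so we can slide $J$ to its point of height $g(J)$. Give $J$ the band $(g(J)-\eps,g(J)+\eps)$, and give $e'$ an arbitrary load with band $(-M,M)$. Then $e'$ and $e''$ join the stack.

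If untreated pieces remain but none is on the last edge of the base, then that edge is a leg. It joins the stack with an arbitrary load of band $(-M,M)$.

The process ends after finitely many steps with a track. We choose the tolerances in the slides so that the pieces awaiting treatment move by less than $\eps$ in total. At any time, the exceptional parameters are those outside the pieces, those in the piece being treated, and those in a treated piece that are outside their band. Each of these three sets has measure at most $\eps$.

\step{2}{Iterate.}
Choose step functions $g_r\to f$ in $L^p$, increasing numbers $M_r>\max\{1,\|g_r\|_{L^\infty}\}$, and $\eps_r>0$ such that
\[
\delta_r:=\eps_r+2M_r(3\eps_r)^{1/p}\longrightarrow0 .
\]
Start from $\gamma_0(t)=(0,t)$, and obtain $\gamma_r$ from $\gamma_{r-1}$ by Step~1 with $M_r$, $g_r$ and $\eps_r$. Then $\|y\circ\gamma_r-g_r\|_{L^p}\le\delta_r$. For $r\ge2$, every curve $\gamma$ occurring in stage $r$ satisfies
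\[
\|y\circ\gamma-g_r\|_{L^p}\le\delta_{r-1}+\|g_{r-1}-g_r\|_{L^p}+\delta_r .
\]
The right side tends to zero. Taking one layer for each cut, with the height as its readout, proves the proposition.
\end{proof}

\section{Conclusion}\label{sec:end}

We have found the minimal width for layer-wise approximation in $L^p(Q;\R^m)$ and in $C(Q)$, both for $\ReLU$ and for the mixed activation of \cite{ZSX}. For $\ReLU$, convergence along a single network costs exactly one neuron, except in $L^p([0,1])$, where it costs none. With two sine neurons per layer, the layer-wise widths equal the ordinary $\ReLU$ widths.

We leave two problems open. For uniform approximation of $\R^m$-valued functions, our lower bounds and the construction with strings give $\max\{d+2,m+1\}\le w_{\ReLU}\le d+m+1$. These bounds do not determine the width for $m\ge2$, and the results of \cite{CW} suggest that the answer depends on topology. The second problem is quantitative. The recursion in Lemma~\ref{lem:stack} calls itself many times for each load, so our networks of width two converge very slowly. It would be interesting to know which rates are possible at the minimal widths, and at what width the geometric rates of \cite{ZSX} first become available.

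\begin{thebibliography}{99}

\bibitem{AS} A.~Agrachev and A.~Sarychev. Control on the manifolds of mappings with a view to the deep learning. \emph{Journal of Dynamical and Control Systems}, 28, 2022.

\bibitem{Cai} Y.~Cai. Achieve the minimum width of neural networks for universal approximation. In \emph{International Conference on Learning Representations}, 2023.

\bibitem{CW} B.~Chu and B.~Weinkove. The minimal width of neural networks and immersions of real projective space. arXiv:2610.20229, 2026.

\bibitem{CLT} C.~Cuchiero, M.~Larsson, and J.~Teichmann. Deep neural networks, generic universal interpolation, and controlled ODEs. \emph{SIAM Journal on Mathematics of Data Science}, 2, 2020. arXiv:1908.07838.

\bibitem{HS} B.~Hanin and M.~Sellke. Approximating continuous functions by ReLU nets of minimal width. arXiv:1710.11278, 2017.

\bibitem{HPY} L.~Huang, L.~Pang, and C.~Ye. Optimal all-time approximation and width separation in fixed ReLU recurrences. arXiv:2612.30035, 2026.

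\bibitem{KL} P.~Kidger and T.~Lyons. Universal approximation with deep narrow networks. In \emph{Conference on Learning Theory}, 2020. arXiv:1905.08539.

\bibitem{KMP} N.~Kim, C.~Min, and S.~Park. Minimum width for universal approximation using ReLU networks on compact domain. In \emph{International Conference on Learning Representations}, 2024. arXiv:2309.10402.

\bibitem{LLS} Q.~Li, T.~Lin, and Z.~Shen. Deep learning via dynamical systems: An approximation perspective. \emph{Journal of the European Mathematical Society}, 25(5):1671--1709, 2023.

\bibitem{PYLS} S.~Park, C.~Yun, J.~Lee, and J.~Shin. Minimum width for universal approximation. In \emph{International Conference on Learning Representations}, 2021. arXiv:2006.08859.

\bibitem{ZSX} S.~Zhang, Z.~Shen, and Y.~Xu. Layer-wise geometric approximation rates for deep networks. arXiv:2604.20219, 2026.

\bibitem{ZSX2} S.~Zhang, Z.~Shen, and Y.~Xu. Multigrade neural network approximation. arXiv:2601.16884, 2026.

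\end{thebibliography}
\end{document}
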